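\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Tr}{{\rm Tr}}

\begin{document}

\title[Optimal eigenvalue bounds from any number of traces]{On the optimal bounds on every eigenvalue of a symmetric positive definite matrix from any number of traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Traces of inverse powers of a symmetric positive definite matrix $A\in\mathbb{R}^{m\times m}$ are a standard source of eigenvalue bounds. Laguerre's bound is known to be the best lower bound on the smallest eigenvalue that uses $\Tr(A^{-1})$ and $\Tr(A^{-2})$. For every $k<m$, we determine the best lower and upper bounds on \emph{every} eigenvalue that use $\Tr(A^{-1}),\ldots,\Tr(A^{-k})$. They come from at most $m+1$ extremal spectra, each characterized uniquely by a parity condition on its multiplicities. The same characterization holds for the traces of any $k$ functions whose derivatives form a Chebyshev system on a given compact interval containing the spectrum. This includes real powers, the determinant, and data collected at several shifts outside the interval. For inverse powers, we determine when the gap between the two bounds on the smallest eigenvalue vanishes. We also show that the reciprocal of each optimal bound can be computed to within $\varepsilon\,\Tr(A^{-1})$ in time polynomial in $k$, $\log m$ and $\log(1/\varepsilon)$.
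\end{abstract}

\maketitle

\section{Introduction}
Consider a symmetric positive definite matrix $A\in\mathbb{R}^{m\times m}$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$. Lower bounds on $\lambda_m$ serve as shifts in singular value algorithms, and bounds on the other eigenvalues tell how well $\lambda_m$ is separated from them. We ask exactly what a given list of traces implies about each $\lambda_i$.

Yamamoto \cite{Yam} answered this question for $\lambda_m$ and the two traces $t_1=\Tr(A^{-1})$ and $t_2=\Tr(A^{-2})$. He proved that Laguerre's bound
\begin{equation}\label{eq:Lag}
\lambda_m\ge \frac{m}{t_1+\sqrt{(m-1)(mt_2-t_1^2)}}
\end{equation}
cannot be improved, and he found the supremum of $\lambda_m$ for the same data. Bounds on all eigenvalues from two traces were given by Wolkowicz and Styan \cite{WS}.

Several lines of work deal with more traces. The Chebyshev--Markov--Stieltjes inequalities \cite{KS} are optimal for general measures, but they ignore the fact that multiplicities are integers. Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS} estimated the worst-case factor within which $k$ power sums determine the largest of $m$ nonnegative numbers. Ursell \cite{Urs} found the two configurations that extremize one power sum when the preceding ones are fixed. His results were reproved by Acevedo, Blekherman, Debus and Riener \cite{ABDR}, who showed that the boundary of the set of attainable normalized power sums has the combinatorial structure of a cyclic polytope. The parallel theory for real-rooted polynomials, due to Arnold, Givental, Kostov and Meguerditchian, is described and extended in \cite{LS}. Closest to our question is the recent work of Sharma, Nayak and Singh \cite{SNS}. Given $k-1$ power sums and the determinant, they show that a spectrum maximizing the largest eigenvalue has at most $k$ distinct values. They then go through the possible multiplicities, of which there are of order $m^{k-2}$ for fixed $k$, and solve a polynomial system for each.

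We address three problems, always with $k<m$ traces. The first is to find the optimal bounds on every eigenvalue. We solve it whenever the derivatives of the traced functions form a Chebyshev system on a given compact interval containing the spectrum (Theorem \ref{T:main}). For inverse powers no such interval needs to be supplied (Corollary \ref{C:spd}), and the case of two traces and the smallest eigenvalue gives both theorems of \cite{Yam}. For power sums, the spectra governing $\lambda_m$ turn out to be Ursell's two, and we claim no novelty for their shape. The interior eigenvalues require other spectra, which, as far as we know, have not been identified for general $k$.

The second problem concerns the gap that $k$ inverse powers leave for $\lambda_m$. We determine when it vanishes, and show that each further trace strictly improves a bound on $\lambda_m$ that is not already exact (Theorem \ref{T:gap}). The third problem is to evaluate the optimal bounds without going through all multiplicities. For inverse powers, we approximate their reciprocals in time polynomial in $k$, $\log m$ and the number of digits required (Theorem \ref{T:alg}).

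Sections 2, 3 and 4 treat these problems in turn, and Section 5 concludes the paper.

\section{Optimal bounds based on $k$ traces}
\subsection{Bounds based on traces}
Let $H$ be an $m\times m$ symmetric matrix with eigenvalues $x_1\ge\cdots\ge x_m$ in a given interval $[a,b]$, $a<b$. We have in mind $H=A^{-1}$ or $H=A$. Suppose that we know $t_r=\Tr f_r(H)$ for $r=1,\ldots,k$, where $1\le k<m$ and $f_r\in C^1[a,b]$. Our standing assumption is that $f_1',\ldots,f_k'$ form a \emph{Chebyshev system}: no nontrivial linear combination of them has $k$ distinct zeros in $[a,b]$. Equivalently, $\det(f_r'(s_l))$ is nonzero and of one sign for $b\ge s_1>\cdots>s_k\ge a$. Here are three examples.
\begin{itemize}
\item $H=A^{-1}$, $f_r(s)=s^r$ and $[a,b]=[0,2t_1]$. For $k=2$ this is the setting of \cite{Yam}.
\item $H=A$, $a>0$, and the $f_r$ are powers with distinct nonzero real exponents, possibly together with $\ln s$. The assumption follows from Descartes' rule of signs. This includes the data of \cite{SNS}.
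\item $H=A$, and we know the characteristic polynomial and its first $\nu_l-1$ derivatives at distinct real shifts $\mu_l\notin[a,b]$, with $k=\sum_l\nu_l$. This amounts to tracing $\ln|s-\mu_l|$ and $(s-\mu_l)^{-r}$ for $1\le r<\nu_l$. A combination of the derivatives is a polynomial of degree less than $k$ divided by $\prod_l(s-\mu_l)^{\nu_l}$, so the assumption holds.
\end{itemize}
Put $K=\{x\in\mathbb{R}^m: b\ge x_1\ge\cdots\ge x_m\ge a\}$ and
\[
X=\Big\{x\in K:\ \sum_{i=1}^m f_r(x_i)=t_r\ \ (r=1,\ldots,k)\Big\}.
\]
The set $X$ is compact and nonempty, and each of its points is the spectrum of a diagonal matrix. The optimal bounds on the $i$th eigenvalue of $H$ are therefore the minimum and the maximum of $x_i$ on $X$.

For $x\in K$ we set $x_0=b$ and $x_{m+1}=a$. We call $d_i(x)=x_i-x_{i+1}$, $0\le i\le m$, the \emph{drops} of $x$, and record the multiplicities by
\[
\Delta(x)=\{i: d_i(x)>0\}\subset\{0,\ldots,m\}.
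\]

Let $G\subset\{0,\ldots,m\}$ contain $0$ and $m$. For a proper subset $F$ of $G$, the elements of $G\setminus F$ are called \emph{holes}, and $n_F(g)$ is the number of elements of $F$ smaller than $g$. We say that $F$ is an \emph{even} (\emph{odd}) \emph{Gale set} if $n_F(g)$ is even (odd) at every hole $g$. A Gale set splits uniquely into \emph{units}: pairs of consecutive elements of $G$, and possibly the singletons $\{0\}$ and $\{m\}$. The singleton $\{0\}$ occurs exactly when $F$ is odd. Let $V(F)$ be the set of integers lying strictly between the two members of some pair.

Unless another $G$ is named, we take $G=\{0,\ldots,m\}$, so that $V(F)=\emptyset$. Smaller sets $G$ will be needed only in Section 4. For $0\le j\le m$, we say that $x\in K$ is \emph{of type $j$} if
\[
\Delta(x)\subset F\cup\{j\}\quad\text{for a Gale set $F$ with $|F|=k$ and $j\notin F$.}
\]
By Gale's evenness condition \cite[Theorem 0.7]{Zie}, the Gale sets of size $k$ index the facets of the cyclic polytope $P$, the convex hull of the points $c_i=(i,i^2,\ldots,i^k)$, $0\le i\le m$. The sets $F\cup\{j\}$ thus form the familiar triangulation of $P$ by cones with apex $c_j$.

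\subsection{The optimal bounds}
We compare two spectra by counting sign changes, a classical device in moment theory \cite{KS}. For $x\in K$ and $a\le s<b$, let $N_x(s)$ be the number of $i\in\{1,\ldots,m\}$ with $x_i>s$. Then $N_x(s)=i$ exactly when $x_{i+1}\le s<x_i$, so $N_x$ takes its values in $\Delta(x)$. For $x,y\in K$ and $D=N_y-N_x$, we have
\begin{equation}\label{eq:D}
\sum_{i=1}^m f(y_i)-\sum_{i=1}^m f(x_i)=\int_a^b f'(s)D(s)\,ds\qquad(f\in C^1[a,b]).
\end{equation}
It follows that
\begin{equation}\label{eq:sign}
\text{if $x,y\in X$ and $D$ has at most $k-1$ sign changes, then $x=y$.}
\end{equation}
Indeed, if $D\ne0$, we can cut $[a,b)$ into exactly $k$ intervals $I_l$, on each of which $D$ does not change sign and does not vanish identically. The determinant of the matrix $(\int_{I_l}f_r'D)$ is the integral of $\det(f_r'(s_l))\prod_lD(s_l)$ over $\prod_lI_l$, so it is nonzero. But its columns add up to zero by (\ref{eq:D}).

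\begin{Lem}\label{L:sign}
Let $F$ be a Gale set in $G$ of size $r\ge1$, and let $x,y\in K$ with $\Delta(y)\cap V(F)=\emptyset$. Then $D=N_y-N_x$ has at most $r-1$ sign changes in each of the following cases.
\begin{itemize}
\item[(a)] $\Delta(x)\subset F$.
\item[(b)] $\Delta(x)\subset F\cup\{j\}$ with $j\in G\setminus F$, and one of the following holds:
\begin{itemize}
\item[(b1)] $y_j\ge x_j$ and $x_j<b$;
\item[(b2)] $y_{j+1}\le x_{j+1}$ and $x_{j+1}>a$;
\item[(b3)] $y_j=x_j$ and $y_{j+1}=x_{j+1}$.
\end{itemize}
\end{itemize}
If $D\neq0$ has exactly $r-1$ sign changes, then its rightmost sign is $+$ for odd $F$ and $-$ for even $F$.
\end{Lem}
\begin{proof}
Let $s$ decrease from $b$ to $a$. Neither $N_x$ nor $N_y$ decreases, and $N_x$ visits the units of $F$ in order, possibly skipping some. While $N_x=0$ we have $D\ge0$, and while $N_x=m$ we have $D\le0$. Suppose that $N_x$ lies in a pair $\{g,g'\}$, $g<g'$. Since $N_y$ takes no value strictly between $g$ and $g'$, the inequality $D<0$ implies $N_y\le g$, and $D>0$ implies $N_y\ge g'$. So within this pair the negative values of $D$ precede the positive ones.

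Assign the word $+$ to the unit $\{0\}$, the word $-+$ to each pair, and the word $-$ to the unit $\{m\}$. Their concatenation is an alternating word of length $r$, which begins with $+$ exactly when $F$ is odd. In case (a), the successive signs of $D$ form a subsequence of this word, and the assertions follow.

In case (b), we must also consider the interval $J=[x_{j+1},x_j)$, on which $D=N_y-j$. The index $j$ does not lie inside a pair. Under (b1), we have $D\ge0$ on $J$. Moreover, $x_j<b$ implies that some unit precedes $j$, and the word of the last such unit ends with $+$. Under (b2), we have $D\le0$ on $J$, some unit follows $j$, and the word of the first such unit begins with $-$. Under (b3), $D=0$ on $J$. In each case $J$ at most repeats an adjacent letter, so the conclusion is unchanged.
\end{proof}

The next lemma shows that a spectrum not of type $j$ can always be deformed so as to enlarge its $j$th drop.

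\begin{Lem}\label{L:move}
If $x\in X$ is not of type $j$, then there are points $y\in X$ arbitrarily close to $x$ with $d_j(y)>d_j(x)$.
\end{Lem}
\begin{proof}
Let $E=\Delta(x)\setminus\{j\}$. By assumption, every facet of $P$ that contains all $c_i$, $i\in E$, also contains $c_j$. In particular, $E\ne\emptyset$. Let $\bar c$ be the barycenter of the $c_i$, $i\in E$. Every facet containing $\bar c$ contains $c_j$, so $\bar c+\theta(\bar c-c_j)\in P$ for small $\theta>0$. Writing this point as a convex combination of the $c_i$ gives an affine dependence whose coefficient at $j$ is positive and whose negative coefficients all have indices in $E$.

Every affine dependence is a sum of minimal ones whose signs agree with it, and a minimal dependence among the $c_i$ has $k+2$ terms of alternating signs \cite[Chapter 6]{Zie}. Hence there are indices $i_0<\cdots<i_{k+1}$ with alternating signs $e_0,\ldots,e_{k+1}\in\{\pm1\}$, such that $j$ occurs with sign $+1$ and all indices with sign $-1$ belong to $\Delta(x)$.

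Let $B_l=\{i_{l-1}+1,\ldots,i_l\}$ for $1\le l\le k+1$. For $u\in\mathbb{R}^{k+1}$, $u\ge0$, define $x(u)$ by adding $e_lu_l$ to all $x_i$ with $i\in B_l$. The drop at $i_l$ changes by $e_l(u_l+u_{l+1})$, where $u_0=u_{k+2}=0$, and the other drops do not change. Fix any $\theta>0$ smaller than all positive drops of $x$. Then $x(u)\in K$ whenever $\sum_lu_l\le\theta$. Let $\Sigma=\{u\ge0:\sum_lu_l=\theta\}$, write $f=(f_1,\ldots,f_k)$, and for $u\in\Sigma$ put
\[
v_l(u)=\sum_{i\in B_l}\int_0^1f'(x_i+\xi e_lu_l)\,d\xi,\qquad
\Gamma(u)=\Big\{u'\in\Sigma:\ \sum_le_lu_l'v_l(u)=0\Big\}.
\]

We claim that $\Gamma(u)\ne\emptyset$. Since $x(u')\in K$ for $0\le u'\le u$, every argument of $f'$ in $v_l$ is at least as large as every argument in $v_{l+1}$. If these inequalities are strict, then by multilinearity all $k\times k$ minors of $(v_1,\ldots,v_{k+1})$ are nonzero and of one sign, and Cramer's rule gives a point of $\Gamma(u)$. In general, choose $a_1>\cdots>a_{k+1}$ in $[a,b]$ and replace each argument $s$ in $v_l$ by $(1-\zeta)s+\zeta a_l$. This makes the inequalities strict, and the claim follows on letting $\zeta\downarrow0$, because $\Sigma$ is compact.

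The map $\Gamma$ has convex values and a closed graph. By Kakutani's fixed point theorem, there is $u\in\Gamma(u)$. For $y=x(u)$, this says that $\sum_if(y_i)-\sum_if(x_i)=\sum_le_lu_lv_l(u)=0$. Thus $y\in X$ and $y\ne x$. The contribution of $B_l$ to $N_y-N_x$ has sign $e_l$, and these $k+1$ contributions are supported in nonoverlapping intervals. By (\ref{eq:sign}), none of them vanishes. Hence all $u_l$ are positive and $d_j(y)>d_j(x)$. Finally, $\theta$ can be taken arbitrarily small.
\end{proof}

The two lemmas yield our main result.

\begin{The}\label{T:main}
Let $1\le k<m$, let $f_1',\ldots,f_k'$ form a Chebyshev system on $[a,b]$, and let $X\ne\emptyset$. For each $j=0,\ldots,m$, the set $X$ contains exactly one point $x^{(j)}$ of type $j$. For each $i=1,\ldots,m$,
\begin{equation}\label{eq:range}
\{x_i: x\in X\}=\big[\,x_i^{(i-1)},\ x_i^{(i)}\,\big].
\end{equation}
If $x_i^{(i)}<b$, the upper end is attained only at $x^{(i)}$. If $x_i^{(i-1)}>a$, the lower end is attained only at $x^{(i-1)}$.
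\end{The}
\begin{proof}
A maximizer of $d_j$ on $X$ is of type $j$ by Lemma \ref{L:move}. Now let $x\in X$ be any point of type $j$, and let $y\in X$. By Lemma \ref{L:sign} and (\ref{eq:sign}), each of (b1), (b2) and (b3) forces $y=x$. Since $y_j>x_j$ implies (b1) and $y_{j+1}<x_{j+1}$ implies (b2), we obtain
\[
y_j\le x_j,\qquad y_{j+1}\ge x_{j+1}.
\]
Two points of type $j$ therefore satisfy (b3), and so they coincide. This identifies the minimum and the maximum of $x_i$. The last two assertions follow from (b1) and (b2).

If $X$ were the union of two disjoint nonempty compact sets, then a maximizer of $d_0$ on each of them would be of type $0$ by Lemma \ref{L:move}, contrary to uniqueness. So $X$ is connected, and (\ref{eq:range}) follows.
\end{proof}

For power sums, the connectedness of $X$ was already known; see \cite[Lemma 2.12]{ABDR}. Theorem \ref{T:main} also provides a certificate of optimality: once a spectrum with the right traces and multiplicities has been found, no other candidate needs to be examined.

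When $H=A^{-1}$ and $a=0$, an extremal spectrum may contain zeros, which correspond to infinite eigenvalues of $A$. The bounds nevertheless remain optimal for genuine matrices.

\begin{Cor}\label{C:spd}
Let $A\in\mathbb{R}^{m\times m}$ be symmetric positive definite, let $1\le k<m$, and take $f_r(s)=s^r$, $t_r=\Tr(A^{-r})$ and $[a,b]=[0,2t_1]$. Over all $m\times m$ symmetric positive definite matrices with these $k$ traces, the values of $\lambda_{m+1-i}$ form an interval with infimum $1/x_i^{(i)}$ and supremum $1/x_i^{(i-1)}$, where $1/0=+\infty$.
\end{Cor}
\begin{proof}
The spectra of the inverses of these matrices form the nonempty set $X^+=\{x\in X:x_m>0\}$. Hence $x_m^{(m)}>0$, and a point of $X$ with $x_m=0$ is not of type $m$. By Lemma \ref{L:move}, $X^+$ is dense in $X$. Moreover, $X^+$ is the union of the nested sets $\{x\in X:x_m\ge c\}$, $c>0$. Each of these is empty or connected, by the proof of Theorem \ref{T:main} applied to $[c,b]$. So $X^+$ is connected.
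\end{proof}

\section{The gap between the optimal bound and the smallest eigenvalue}
From now on we work in the setting of Corollary \ref{C:spd}. The optimal bounds on the smallest eigenvalue are
\[
L_k(A)=1/x_1^{(1)}\ \le\ \lambda_m\ \le\ 1/x_1^{(0)}=U_k(A).
\]
Since $x_1\le t_1<b$, we always have $0\in\Delta(x)$. For $j=1$, the set $F\cup\{j\}$ is therefore an even Gale set of size $k+1$, and for $j=0$ it is an odd one. Both spectra consist of values $z_1\ge\cdots\ge z_k\ge0$, repeated $w_1,\ldots,w_k\ge1$ times and followed by zeros. The type conditions read
\begin{align*}
x^{(1)}:&\quad w_i=1\text{ for odd }i,\quad\text{and }\textstyle\sum_iw_i=m\text{ if $k$ is even};\\
x^{(0)}:&\quad w_i=1\text{ for even }i,\quad\text{and }\textstyle\sum_iw_i=m\text{ if $k$ is odd}.
\end{align*}

For $k=2$, the first spectrum is $(z_1,z_2,\ldots,z_2)$ and gives (\ref{eq:Lag}). The second is $(z_1,\ldots,z_1,z_2,0,\ldots,0)$, the other extremal spectrum of \cite{Yam}. For odd $k$, appending zeros to $x^{(1)}$ preserves its type. Thus, unlike Laguerre's bound, the optimal lower bound from an odd number of traces gains nothing from knowledge of $m$.

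\begin{The}\label{T:gap}
Let $1\le k<m$, and let $x$ be the spectrum of $A^{-1}$.
\begin{itemize}
\item[(i)] $L_k(A)=U_k(A)$ if and only if $\Delta(x)$ is contained in a Gale set of size $k$. In that case, the $k$ traces determine all eigenvalues of $A$.
\item[(ii)] Suppose that $k+1<m$. Then $L_{k+1}(A)>L_k(A)$ unless $L_k(A)=\lambda_m$, and $U_{k+1}(A)<U_k(A)$ unless $U_k(A)=\lambda_m$.
\end{itemize}
\end{The}
\begin{proof}
(i) If $\Delta(x)$ lies in a Gale set of size $k$, then $X=\{x\}$ by Lemma \ref{L:sign}(a) and (\ref{eq:sign}). Conversely, if $L_k=U_k$, then every point of $X$ maximizes $x_1$, so $X=\{x\}$ by Theorem \ref{T:main}. Then $x$ is of every type. In particular $|\Delta(x)|\le k+1\le m$, so some $j\in\{0,\ldots,m\}$ lies outside $\Delta(x)$. The condition of type $j$ now gives the required Gale set.

(ii) If $L_{k+1}=L_k$, then the maximizer $y$ of $x_1$ for $k+1$ traces is also the unique maximizer for $k$ traces. As noted above, $\Delta(y)$ then lies in a Gale set of size $k+1$. By Lemma \ref{L:sign}(a) and (\ref{eq:sign}), applied with $k+1$ traces, we get $y=x$. The argument for $U_k$ is the same.
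\end{proof}

For $k=2$, the Gale sets of size two containing $0$ are $\{0,m\}$ and $\{0,1\}$. They correspond to $t_2/t_1^2=1/m$ and to the limit $t_2/t_1^2\to1$, the two cases in which the gap was found to close in \cite{Yam}.

As an example, let $A^{-1}={\rm diag}(5,4,3,2,1)$ and $k=3$, so that $(t_1,t_2,t_3)=(15,55,225)$. Put $c=\sqrt{5/2}$ and $\varphi=(1+\sqrt5)/2$. Checking the traces and the types gives
\begin{align*}
x^{(0)}=x^{(5)}&=(3+c,\ 3+c,\ 3,\ 3-c,\ 3-c),\\
x^{(1)}=x^{(4)}&=(3+\sqrt5,\ 3,\ 3,\ 3,\ 3-\sqrt5),\\
x^{(2)}&=(3+\varphi,\ 3+\varphi,\ 4-\varphi,\ 4-\varphi,\ 1),\\
x^{(3)}&=(5,\ 2+\varphi,\ 2+\varphi,\ 3-\varphi,\ 3-\varphi).
\end{align*}
Here $\lambda_5=0.2$, Laguerre's bound is about $0.172$, and $L_3\approx0.191$. The middle eigenvalue of $A^{-1}$ ranges over $[4-\varphi,2+\varphi]\approx[2.38,3.62]$, although it equals $3$ at both of Ursell's spectra $x^{(0)}$ and $x^{(1)}$.

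\section{Computation of the optimal bounds}
We normalize $t_1=1$, so that $[a,b]=[0,2]$, and assume $k\ge2$. Write $p_r(x)=\sum_{i=1}^mx_i^r$. We first describe a continuation method in which drops are allowed only at indices in a set $G$. Its cost is polynomial in $|G|$. We then show that $O(k\log m)$ sets $G$, each of size $O(k^2)$, suffice.

\subsection{Stability of the extremal spectra}
Let $E_r(x,y)=\max_{1\le l\le r}|p_l(x)-p_l(y)|$.

\begin{Lem}\label{L:stab}
Let $F$ be a Gale set in $G$ of size $r\ge2$, and let $x,y\in K$ with $\Delta(y)\cap V(F)=\emptyset$.
\begin{itemize}
\item[(i)] If $\Delta(x)\subset F$, then $\pm(p_r(x)-p_r(y))\le r3^{r-1}E_{r-1}(x,y)$, with the sign $+$ for odd $F$ and $-$ for even $F$.
\item[(ii)] If $\Delta(x)\subset F\cup\{j\}$ with $j\in G\setminus F$, and $E_r(x,y)\le(\varepsilon/12)^r$ with $\varepsilon>0$, then $y_j\le x_j+\varepsilon$ and $y_{j+1}\ge x_{j+1}-\varepsilon$.
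\end{itemize}
\end{Lem}
\begin{proof}
Assume that one of the cases of Lemma \ref{L:sign} holds. Then there is a monic polynomial $q$ of degree $r-1$, with all roots in $[0,2]$, such that $qD\ge0$ for odd $F$ and $qD\le0$ for even $F$. To construct it, put a root at each sign change of $D$. If the resulting sign is wrong, there are fewer than $r-1$ sign changes, and we add a root at $2$. Put any remaining roots at $0$. The absolute values of the coefficients of $q$ add up to at most $3^{r-1}$. Expanding $\int qD$ by (\ref{eq:D}) gives (i), and also $\int|qD|\le3^{r-1}E_r(x,y)$.

For (ii), suppose that $h=y_j-x_j>0$ or $h=x_{j+1}-y_{j+1}>0$. Then (b1) or (b2) holds, and $|D|\ge1$ on an interval of length $h$. By the Korkin--Zolotarev theorem, a monic polynomial of degree $r-1$ has $L^1$ norm at least $h^r/4^{r-1}$ on such an interval. Hence $h^r\le12^{r-1}E_r(x,y)\le\varepsilon^r$.
\end{proof}

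\subsection{Continuation with fixed multiplicities}
Let $\Delta(x)=S=\{0=s_0<s_1<\cdots<s_r\}$, where $2\le r\le k$. We store $x$ through $S$ and the values $z_i=x_{s_i}$, $1\le i\le r$. The multiplicities are $w_i=s_i-s_{i-1}$ and the drops are $\gamma_i=z_i-z_{i+1}$, where $z_{r+1}=0$. Put $\rho_1=\gamma_1$, $\rho_i=\min(\gamma_{i-1},\gamma_i)$ for $i\ge2$, and
\[
Q(s)=\prod_{i=1}^r(s-z_i),\qquad \alpha_i=w_iQ'(z_i),\qquad \tau^*=\frac1{20r}\min_i|\alpha_i|\rho_i.
\]
The sign of $\alpha_i$ is $(-1)^{i-1}$.

\begin{Lem}\label{L:step}
For $0<\tau\le\tau^*$, there is $h\in\mathbb{R}^r$ with $\tau/2\le\alpha_ih_i\le3\tau/2$ such that replacing $z$ by $z+h$ preserves $p_1,\ldots,p_{r-1}$ and increases $p_r$ by $r\tau$. It is obtained from a fixed point iteration with contraction factor $1/4$.
\end{Lem}
\begin{proof}
The monic polynomials $Q_i(s)=Q(s)/(s-z_i)$ form a basis of the polynomials of degree less than $r$. With $v_l=\alpha_lh_l$, the conditions on the power sums are therefore equivalent to
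\[
\Psi_i(v):=\sum_{l=1}^rw_l\int_{z_l}^{z_l+h_l}Q_i(s)\,ds=\tau\qquad(i=1,\ldots,r).
\]
On the cube $\|v\|_\infty\le2\tau$ we have $|h_l|\le\theta\rho_l$, where $\theta=1/(10r)$. The derivative $\partial\Psi_i/\partial v_l=Q_i(z_l+h_l)/Q'(z_l)$ equals
\[
\prod_{\nu\ne l}\Big(1+\frac{h_l}{z_l-z_\nu}\Big)\quad(l=i),\qquad
\frac{h_l}{z_l-z_i}\prod_{\nu\ne i,l}\Big(1+\frac{h_l}{z_l-z_\nu}\Big)\quad(l\ne i).
\]
Since $|z_l-z_\nu|\ge\rho_l$, we get $\|\Psi'-I\|_\infty\le e^{r\theta}-1+r\theta e^{r\theta}<1/4$. As $\Psi(0)=0$, the map $v\mapsto v-\Psi(v)+\tau(1,\ldots,1)$ sends the cube into $[\tau/2,3\tau/2]^r$ and contracts it by the factor $1/4$.
\end{proof}

Suppose that all $\gamma_i\ge\delta$, where $0<\delta<1$. A \emph{step} replaces $z$ by an approximation of $z+h$ with error at most $\delta^k/(80km2^k)$ in each entry, using $O(k\log(2/\delta)+\log m)$ binary digits. The step is \emph{full} if $\tau=\tau^*$. Since $\tau^*\ge\delta^k/(20k)$ and $|\alpha_i|\le m2^k$, the rounding changes $\alpha_ih_i$ by at most $\tau^*/4$. The actual displacement thus satisfies $|\alpha_ih_i|\le2\tau^*$, so no $\gamma_i$ changes by more than a tenth of its value.

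In a full step we also have $\alpha_ih_i\ge\tau^*/4$. Hence $\gamma_i$ grows for odd $i$ and shrinks for even $i$. At an index attaining the minimum in $\tau^*$ we have $|h_i|\ge\rho_i/(80r)$, so some drop changes by a relative amount of at least $1/(80r)$. Consequently, $\sum_i(-1)^{i-1}\ln\gamma_i$ increases by at least $1/(100r)$. As long as the drops stay in $[\delta/2,2]$, there can therefore be at most
\begin{equation}\label{eq:steps}
100r^2\ln(4/\delta)
\end{equation}
consecutive full steps.

\subsection{Changing the multiplicities}
When a drop becomes small, we remove its index and bring in another. Let $F$ be a Gale set in $G$ and let $s\in F$. To \emph{exchange} $s$ means to replace it by the first hole $s'$ met by a cyclic search of $G$ starting at $s$. The search goes to the right if $n_F(s)$ has the parity of $F$, and to the left otherwise.

The result is again a Gale set, and its parity changes exactly when the search wraps around. Indeed, removing $s$ reverses the parity of $n_F$ to the right of $s$, and inserting $s'$ reverses it to the right of $s'$. Without wrapping, no hole lies between $s$ and $s'$, so the old holes keep their parity. With wrapping, all other old holes lie between $s$ and $s'$, so they all change parity. In both cases, the choice of direction gives the new hole $s$ the same parity as the others.

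Let $n=|G|$ and $j\in G$. For a Gale set $F$ of size $r$, let $\phi(F)<rn$ be the sum of the distances from its elements to $j$, measured by rank in $G$. Put $\Phi(F)=\phi(F)$ for odd $F$ and $\Phi(F)=2rn-\phi(F)$ for even $F$.

\begin{Lem}\label{L:pivot}
Let $j\notin F$, write $S=F\cup\{j\}=\{s_0<\cdots<s_r\}$, and let $s=s_i$ with $i$ even. Then either $S\setminus\{s\}$ is an even Gale set, or $s\in F$ and exchanging $s$ gives a Gale set $F'$ with $j\notin F'$ and $\Phi(F')>\Phi(F)$.
\end{Lem}
\begin{proof}
If $s=j$, then $n_F(j)=i$, so $S\setminus\{s\}=F$ is even. Otherwise $n_F(s)$ is even for $s<j$ and odd for $s>j$. If $F$ is even, the search moves toward the hole $j$ and does not pass it, so $F'$ is even and $\phi$ decreases. If $F$ is odd, the search moves away from $j$. Then either it does not wrap, in which case $F'$ is odd, $j\notin F'$ and $\phi$ increases, or it wraps and $F'$ is even. In every case $\Phi$ increases. If $j\in F'$, then $F'=S\setminus\{s\}$ is even.
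\end{proof}

We can now describe the continuation method. Let $0<\varepsilon<1$ be a power of $2$, and put
\[
M=k3^k,\qquad\sigma=\frac{(\varepsilon/12)^k}{2M^k},\qquad\eta_r=M^r\sigma.
\]
Take $\tilde t_1=1$ and binary approximations $\tilde t_r$ with $|\tilde t_r-t_r|\le\sigma$. Let $\delta<1$ be a power of $2$ such that
\begin{equation}\label{eq:delta}
800k^62^km^2\,\delta\ln(4/\delta)\le\sigma.
\end{equation}
We may choose it with $\log(1/\delta)=O(k^2+k\log(1/\varepsilon)+\log m)$.

Let $j\in G$ and $n=|G|\ge k+2$. A \emph{run on $G$} starts from $x=(1/m,\ldots,1/m)$ and $F=\{0,m\}$, and passes through stages $r=2,\ldots,k$. Put $j_r=0$ for $r<k$ and $j_k=j$. Stage $r$ begins with an odd Gale set $F\supset\Delta(x)$ of size $r$ and proceeds as follows.
\begin{enumerate}
\item If $p_r(x)>\tilde t_r$, go to (5). Otherwise, exchange $j_r$ if it belongs to $F$.
\item Put $S=F\cup\{j_r\}=\{0=s_0<\cdots<s_r\}$. Add $\delta$ to each of $\gamma_1,\ldots,\gamma_r$.
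\item While $p_r(x)<\tilde t_r$ and all $\gamma_i\ge\delta$, make a step with $\tau=\min\{\tau^*,(\tilde t_r-p_r(x))/r\}$. End the stage as soon as $p_r(x)\ge\tilde t_r$ or a step that is not full has been made.
\item Now $\gamma_i<\delta$ for some even $i$. Set $\gamma_i=0$, keeping the other $\gamma_l$. If $S\setminus\{s_i\}$ is an even Gale set, call it $F$ and go to (5). Otherwise, exchange $s_i$ and return to (2).
\item If $|p_r(x)-\tilde t_r|>\eta_r$, the run \emph{fails} and returns $F$. Otherwise, exchange $j_r$ if it belongs to $F$, and end the stage.
\end{enumerate}
At the end of a stage, $j_r\notin F$ and $\Delta(x)\subset F\cup\{j_r\}$. For $r<k$, the set $F\cup\{0\}$ is an odd Gale set, and the next stage begins with it. If stage $k$ is completed, the run \emph{succeeds} and returns $x$ and $F$.

\begin{Lem}\label{L:run}
A run ends after $O(k^4n\log(4/\delta))$ steps and exchanges. If it succeeds, then $|p_r(x)-t_r|\le(\varepsilon/12)^k$ for all $r\le k$. If it fails, then $\Delta(y)\cap V(F)\ne\emptyset$ for every $y\in X$.
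\end{Lem}
\begin{proof}
Call the changes made in (2), in (4) and by rounding \emph{disturbances}. By Lemma \ref{L:pivot}, a stage visits (2) at most $2kn+1$ times. By (\ref{eq:steps}), as long as $x_1\le2$, the run contains at most $400k^4n\ln(4/\delta)$ disturbances. Each moves every $x_i$ by at most $k\delta$, and hence each $p_l$, $l\le k$, by at most $mk^22^k\delta$. Since $n\le2m$, their total absolute effect on each $p_l$ is at most $\sigma$ by (\ref{eq:delta}). Exact steps preserve $p_1$, so by induction $x_1\le p_1(x)\le1+\sigma<3/2$ throughout. This justifies the assumptions $x_1\le2$ and $0\in S$, and proves the first assertion.

We claim that after stage $r$ we have $|p_l(x)-\tilde t_l|\le\eta_r$ for $l\le r$. For $r=1$ this holds at the starting point. By induction, the errors for $l<r$ are at most $\eta_{r-1}+\sigma\le\eta_r$ during stage $r$. If the stage ends in (3), then $|p_r(x)-\tilde t_r|\le\sigma$. Indeed, $p_r(x)\le\tilde t_r$ whenever (2) is entered, an exact step never overshoots $\tilde t_r$, and an exact step that is not full reaches it. If the stage ends in (5), the required bound is tested there. This proves the claim, and the second assertion follows from $\eta_k+\sigma\le(\varepsilon/12)^k$.

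Finally, suppose that (5) is reached, so that $\Delta(x)\subset F$. Coming from (1), $F$ is odd and $p_r(x)>\tilde t_r$. Coming from (4), $F$ is even and $p_r(x)<\tilde t_r$. If some $y\in X$ has $\Delta(y)\cap V(F)=\emptyset$, then $E_{r-1}(x,y)\le\eta_{r-1}+2\sigma\le2\eta_{r-1}$. In both cases Lemma \ref{L:stab}(i) gives
\[
|p_r(x)-\tilde t_r|\le\sigma+2r3^{r-1}\eta_{r-1}\le\eta_r,
\]
so the run does not fail.
\end{proof}

\subsection{Choosing the indices}
A single run on $G=\{0,\ldots,m\}$ would compute the bounds, but its cost estimate grows linearly with $m$. To reduce the dependence to $\log m$, we use the iterative reweighting idea from Clarkson's algorithm for linear programming \cite{Cla}, with quantiles in place of random samples.

\begin{The}\label{T:alg}
Let $2\le k<m$, $0\le j\le m$ and $0<\varepsilon<1$. Let $t_r=\Tr(A^{-r})$ for an $m\times m$ symmetric positive definite matrix $A$ with $t_1=1$. There is a deterministic algorithm that reads $O(k^2+k\log(1/\varepsilon))$ binary digits of each of $t_2,\ldots,t_k$ and computes $x_j^{(j)}$ and $x_{j+1}^{(j)}$ with error at most $\varepsilon$. Its number of bit operations is polynomial in $k$, $\log m$ and $\log(1/\varepsilon)$.
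\end{The}
\begin{proof}
We may assume that $\varepsilon$ is a power of $2$. Give each index in $\{0,\ldots,m\}$ weight $1$, and perform $T=6k\lceil\log_2(m+1)\rceil$ rounds. In a round, let $W$ be the total weight. Let $G$ consist of $0,1,\ldots,k$, of $j$ and $m$, and, for $l=1,\ldots,k^2$, of the first index at which the cumulative weight reaches $lW/k^2$. Make a run on $G$. Whether it succeeds or fails, double the weights on $V(F)$ for the returned set $F$. After the last round, output the largest $x_j$ and the smallest $x_{j+1}$ found in successful runs.

Put $y=x^{(j)}$. We claim that $\Delta(y)\cap V(F)=\emptyset$ in some round. The indices strictly between two consecutive elements of $G$ have total weight at most $W/k^2$, and $F$ contains at most $k/2$ pairs. So a round multiplies $W$ by at most $1+1/(2k)$. The set $\Delta(y)$ has at most $k$ elements other than $0$, and $0\notin V(F)$. If the claim were false, one of these elements would have its weight doubled at least $T/k$ times. This would give
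\[
2^{T/k}\le(m+1)e^{T/(2k)},
\]
which is false for our choice of $T$.

In the round given by the claim, the run succeeds by Lemma \ref{L:run}. Lemma \ref{L:stab}(ii) shows that its output satisfies $x_j\ge y_j-\varepsilon$ and $x_{j+1}\le y_{j+1}+\varepsilon$. Conversely, let $x$ be the output of any successful run. Apply Lemma \ref{L:stab}(ii) on $\{0,\ldots,m\}$, with the roles of $x$ and $y$ interchanged. This gives $x_j\le y_j+\varepsilon$ and $x_{j+1}\ge y_{j+1}-\varepsilon$. Both outputs therefore have error at most $\varepsilon$.

Since $|G|\le k^2+k+3$, there are $O(k^7\log m\,\log(4/\delta))$ steps and exchanges in all. A spectrum is stored as at most $k$ values and $k$ indices, each with polynomially many bits. By Lemma \ref{L:step}, a step needs polynomially many iterations of an explicit polynomial map. As this map is a contraction, it suffices to carry them out with polynomially many digits. The weights have $O(T)$ bits and are piecewise constant with $O(kT)$ pieces, so the quantiles can also be found in polynomial time.
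\end{proof}

If $\xi$ is the computed value of $x_1^{(1)}$, then $1/(\xi+\varepsilon)$ is a guaranteed lower bound on $\lambda_m$. Since $x_1^{(1)}\ge1/m$, it is at least $(1-2m\varepsilon)L_k(A)$. Thus $L_k(A)$ can also be computed to a prescribed relative accuracy within a polynomial bound of the same form.

\section{Conclusion}
The optimality of Laguerre's bound is one case of a general principle. Given $k<m$ traces of functions whose derivatives form a Chebyshev system on a compact interval containing the spectrum, each eigenvalue ranges over an interval. Its ends come from spectra determined by Gale's evenness condition with one extra index. For inverse powers, we characterized when the gap for the smallest eigenvalue closes, and showed that the reciprocals of the optimal bounds can be approximated in time polynomial in $k$, $\log m$ and the number of digits.

The constants in our algorithm were chosen to simplify the proofs, and we have not tested it as a practical shift strategy. Its analysis is also restricted to consecutive inverse powers. An efficient version for data collected at several shifts, to which Theorem \ref{T:main} already applies, is left for future work.

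\end{document}
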